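# At Fixed Code Rate, the Cut-Set Bound Gives the Secrecy Loss of Clustered Distributed Storage Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a clustered distributed storage system with $n$ nodes, any $k$ of which recover the file, under symmetric functional repair from all surviving nodes. An eavesdropper permanently taps the switches of $L_c$ of the $L$ clusters. Choi, Sohn, Yoon and Moon gave a cut-set upper bound on the secrecy capacity and attained it when a node can store everything it downloads. We show how far their bound can be improved at the other storage sizes. Define the secrecy loss as the storage capacity minus the secrecy capacity. For every storage size, repair bandwidth, cluster size and $L_c$, this loss is at most $2^{14}(1-k/n)^{-6}$ times the loss predicted by the bound. Some dependence on $1-k/n$ is necessary. The bound is also asymptotically tight whenever $k=\Omega(n)$ and $L_c=o(L)$, which is not true in general of exact-repair codes. The proofs use a network code in which each symbol carries a label that limits where its contents may spread.

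## I. Introduction

A distributed storage system (DSS) keeps a file available by rebuilding failed nodes from surviving ones. Dimakis et al. [1] found the largest file size $C$ that can be maintained with node size $\alpha$ and repair bandwidth $\gamma$. Their codes use *functional repair*, in which a rebuilt node may hold different data from the node it replaces.

In a data center the nodes are grouped into racks, or clusters, and traffic between clusters passes through switches. Choi, Sohn, Yoon and Moon [2] introduced the *node-restricted eavesdropper*, who reads the repair traffic at $L_c$ switches. They proved an upper bound $C_s^U$ on the secrecy capacity $C_s$, and attained it for $k=n-1$ and $\alpha\ge\gamma$. Their later paper [3] extends the bound to unequal link bandwidths, again with matching codes in the bandwidth-limited regime.

Smaller nodes raise a difficulty that comes from the switch. An eavesdropper who sees $l$ individual repairs, as in [4], obtains at most $l\gamma$ symbols, and secure network coding [5] then stores $C-l\gamma$ symbols safely. A switch is not replaced when a node fails, so a tap on it sees unboundedly many repairs. Under ordinary functional repair, each of them can reveal something new.

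For this reason, codes against repeated observation of repairs have relied on *exact repair* [6, Sec. V]. Such codes are known at the minimum-bandwidth point [6], at the minimum-storage point [6], [7], and at intermediate points when the number of helpers equals $k$ [8], [9]. Between the two extreme points, however, exact repair can lose a constant fraction of $C$ even without an eavesdropper [10].

The main contribution of this paper is to show that functional repair can keep the full capacity $C$ while exposing little of it. With $\delta=1-k/n$, we prove the following.

- There are functional-repair codes of size $C$ in which everything that ever passes through a given position is a function of at most $201\delta^{-4}\alpha$ fixed symbols (Theorem 1 and its proof).
- In the node-restricted model, $C-C_s^U\le C-C_s\le 2^{14}\delta^{-6}(C-C_s^U)$ for all parameters (Theorem 2).
- The factor in this inequality must grow at least as $1/\delta$. For $k=n-1$ and a fixed cluster size, the worst-case loss from one tapped switch is $\Theta(\sqrt n)\,\alpha$ (Theorems 1 and 3).

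To our knowledge, a loss of order $\alpha$ per permanently observed position was previously known only at the two extreme points of the tradeoff. Our constants are large and the codes are not explicit, so these results concern the order of the loss.

Several ingredients have earlier sources. Indexing symbols by subsets of nodes comes from layered codes [11]. Mixing one layer into another resembles the injections of cascade codes [12]. The rule for combining labels is that of Denning's lattice model [13]. The outer code is a wiretap code of type II [14], as in [2] and [4], and the argument for a fixed field size follows Wu [15]. The new elements are the use of labels under functional repair and the proof that small labels cost no capacity.

Section II fixes the model, and Section III develops the codes. Sections IV and V apply them to the two eavesdropper models of [2]. Section VI concludes.

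## II. Backgrounds

### A. Distributed Storage Systems

A system $\mathcal D(n,k)$, with $1\le k<n$, has *positions* $[n]=\{1,\dots,n\}$, divided into $L$ clusters of size $n_I=n/L$. Each position is occupied by a node storing $\alpha$ symbols. When a node fails, a newcomer takes its position and downloads $\beta$ symbols from each of the other $n-1$ nodes, so $\gamma=(n-1)\beta$.

A *history* is a finite sequence of failed positions. After every history, a data collector must recover the file from any $k$ current nodes. The initial encoding may be randomized. Repair maps are deterministic and may depend on the history, which is public.

We take $\alpha$ and $\beta$ to be positive rationals. As usual, they may be scaled by a common factor, with file sizes normalized by that factor. Throughout, $r=n-k$, $\delta=r/n$ and $y^+=\max\{y,0\}$.

### B. Information Flow Graph

The information flow graph [1] represents a node $x$ by a storage edge $x^{in}\to x^{out}$. It has a link edge from the output vertex of each helper to the input vertex of the newcomer. For a system with $t$ positions, storage $\alpha'$ and link capacity $\beta'$, it is shown in [1] that after any history the maximum flow to any $k'\le t$ current nodes is at least

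$$\sum_{a=1}^{k'}\min\{\alpha',(t-a)\beta'\}.\tag{1}$$

The capacity of $\mathcal D(n,k)$ without an eavesdropper is

$$C=\sum_{i=1}^k\min\{\alpha,(n-i)\beta\}.$$

If $\alpha\le\gamma$, the $i$th term is at least $\alpha(n-i)/(n-1)$. Hence

$$\sum_{i=1}^l\min\{\alpha,(n-i)\beta\}\ge l\alpha/2\qquad(l\le n).\tag{2}$$

### C. Eavesdropper Models and Secrecy Capacity

The node-restricted eavesdropper chooses $L_c\ge1$ clusters and sees every cross-cluster repair message that enters or leaves them. She does not see the initial placement or the collector's download. The secrecy capacity $C_s$ is the supremum of file sizes for which her view is independent of the file, for every choice of clusters and every history.

Let $\Lambda(a)=\sum_{i=1}^a\min\{\alpha,(n_I-i)\beta\}$. Theorem 1 of [2] states that $C_s\le C_s^U$, where

$$C_s^U=\begin{cases}L_c\Lambda(n_I)+\displaystyle\sum_{i=n_IL_c+1}^k\min\{\alpha,(n-i)\beta\},& n_IL_c<k,\\[3mm] \lfloor k/n_I\rfloor\Lambda(n_I)+\Lambda(k\bmod n_I),&\text{otherwise.}\end{cases}\tag{3}$$

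We also consider a *persistent $l$-eavesdropper*. She chooses $l$ positions and sees everything that is ever stored, sent or received there. Let $C_s^{(l)}$ be the secrecy capacity against her. Clearly $C_s\ge C_s^{(n_IL_c)}$.

Lowering $\alpha$ to $\gamma$ changes neither $C$ nor $C_s^U$. We may therefore assume $\alpha\le\gamma$ when constructing codes.

## III. Labeled Network Coding

**Theorem 1.** (Persistent eavesdropper: lower bound on secrecy capacity) *For every $\mathcal D(n,k)$, all $\alpha,\beta$ and $1\le l\le n$,*

$$C_s^{(l)}\ \ge\ C-\min\{201\,\delta^{-4}\,l,\ 4\sqrt{ln}\}\,\alpha .$$

The proof reduces coding to a flow problem, chooses a distribution of labels, and then checks all cuts.

### A. Coding with Labels

A *label* is a set $b\subseteq[n]$. A *plan* assigns rational amounts of storage $\alpha_i(b)$ to position $i$ and of bandwidth $\beta_{ji}(b)$ to the link $j\to i$, with $\sum_b\alpha_i(b)\le\alpha$ and $\sum_b\beta_{ji}(b)\le\beta$. Coding obeys one rule:

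> A symbol with label $b$ is a linear combination of locally available symbols whose labels contain $b$.

The *labeled flow graph* has one copy of the information flow graph for each label, with the capacities of the plan. Its vertices are $(x^{in},b)$ and $(x^{out},b)$. For $b\subset b'$, there are also edges of infinite capacity from $(x^{in},b')$ to $(x^{in},b)$ and from $(x^{out},b')$ to $(x^{out},b)$. Infinite edges join a single source to all input vertices of the initial nodes, and join all output vertices of the $k$ contacted nodes to the collector.

The *exposure* of a set $T$ of positions is

$$e(T)=\sum_{b:\,b\cap T\ne\emptyset}\ \sum_i\alpha_i(b).$$

**Lemma 1.** *Suppose that the labeled flow graph has a flow of rational value $M$ for every history and collector, and let $\mu\in[0,M]$ be rational. Then there is a linear code with file size $M-\mu$ such that, for every $T$ with $e(T)\le\mu$, the symbols whose labels meet $T$, taken over all time, are jointly independent of the file.*

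*Proof.* Scale all quantities to integers. Let $\Sigma$ be the total number of stored symbols, and use a field with more than $\Sigma+2M2^\Sigma$ elements. Take a polynomial of degree less than $M$ whose $\mu$ lowest coefficients are uniformly random and whose other coefficients form the file. The initial symbols are its values at distinct nonzero points. Any $M$ of them determine the polynomial, and any $\mu$ of them are independent of the file.

By the coding rule, a symbol whose label meets $T$ is a combination of initial symbols whose labels meet $T$. There are $e(T)$ such initial symbols. This proves secrecy for any choice of repair coefficients.

For reconstruction, form the directed graph of all stored and transmitted symbols, with an edge whenever one symbol may be used to compute another. Call a set of $M$ currently stored symbols *linked* if it is reached by $M$ vertex-disjoint paths from initial symbols. An integral flow of value $M$ gives every collector a linked set. It therefore suffices to keep every linked set linearly independent, which is true initially.

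Consider a set that is linked after a repair. Remove the last two edges from each path that ends at the newcomer. The resulting endpoints form a set that was linked before the repair, and hence was independent. Choosing coefficients that copy symbols along the removed edges shows that the determinant of the new set is a nonzero polynomial in the repair coefficients. Its degree is at most $2M$. There are at most $2^\Sigma$ linked sets, so one choice of coefficients makes all their determinants nonzero. ∎

When constructing flows, we may assume that every contacted node is a newcomer. Indeed, prefix the history with one failure of each position. Cutting each flow path at its last visit to an input vertex of these $n$ newcomers gives a flow for the original history.

### B. The Distribution of Labels

Set

$$\epsilon=\delta^4/200,\qquad \lambda=\lfloor\epsilon(n-1)\rfloor,\qquad N=n-1+\lambda,$$

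and assume in this subsection and the next that $\lambda\ge1$.

Fix a position $j$. Arrange the other $n-1$ positions and $\lambda$ distinct stop marks in uniformly random order. Let $S=S_j$ be the set of positions that precede the first stop mark. Then $\mathbb E|S|=(n-1)/(\lambda+1)\le1/\epsilon$. For a label $b\ni j$ of size $t$,

$$\Pr(S\cup\{j\}=b)=p_t:=\frac{\lambda\,(t-1)!\,(N-t)!}{N!}.$$

If $b$ also contains $i\ne j$, then

$$\Pr(S\cup\{i,j\}=b)=q_t:=p_t+p_{t-1}=\frac{N}{t-1}\,p_t.\tag{4}$$

The *shuffle plan* is

$$\alpha_i(b)=\alpha p_{|b|}\ \ (i\in b),\qquad \beta_{ji}(b)=\beta q_{|b|}\ \ (i,j\in b),$$

with all other entries zero. Its exposure satisfies

$$e(T)\le|T|\,\alpha\,(1+\mathbb E|S|)\le201\,\delta^{-4}|T|\,\alpha.\tag{5}$$

Any particular small label may be badly unbalanced relative to a history. The next lemma says that a family of labels closed under taking supersets is balanced on average.

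**Lemma 2.** *Let $\mathcal V$ be a nonempty family of nonempty subsets of $[n]\setminus\{j\}$, closed under taking supersets. For $X\subseteq[n]\setminus\{j\}$, put $\hat X=|S\cap X|/|S|$ and $\bar X=|X|/N$. Conditioned on $S\in\mathcal V$:*

*(a)* $\mathbb E|S|^{-1/2}\le2\sqrt\epsilon$;

*(b)* $\mathbb E\hat X\ge\bar X$;

*(c)* $\mathbb E(\hat X-\bar X)^+\le\epsilon+2\sqrt\epsilon$.

*Proof.* The event $|S|=a$ requires a stop mark in place $a+1$. Hence $\Pr(|S|=a\mid S\ne\emptyset)\le\lambda/(N-1)\le\epsilon$, and

$$\mathbb E\big[|S|^{-1/2}\mid S\neq\emptyset\big]\le\int_0^{1/\epsilon}\epsilon\,y^{-1/2}\,dy=2\sqrt\epsilon .$$

Given its size, $S$ is uniform, so $\Pr(S\in\mathcal V\mid|S|=a)$ is nondecreasing in $a$. By Chebyshev's association inequality, further conditioning on $\mathcal V$ cannot increase the mean of $|S|^{-1/2}$. This proves (a).

For any function $G$ with $G(\emptyset)=0$, equation (4) gives a discrete analogue of the Mecke formula:

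$$\mathbb E[G(S)\hat X]=\frac1N\sum_{i\in X}\mathbb E\,G(S\cup\{i\}).\tag{6}$$

Taking $G=\mathbf 1_{\mathcal V}$ proves (b). Taking also $X=[n]\setminus\{j\}$ gives

$$\frac1N\sum_{i\neq j}\Pr(S\notin\mathcal V,\ S\cup\{i\}\in\mathcal V)=\frac\lambda N\Pr(\mathcal V)\le\epsilon\Pr(\mathcal V).\tag{7}$$

For (c), define on nonempty sets

$$D=|S\cap X|-\bar X|S|,\qquad \chi=\min\Big\{1,\frac{D^+}{2\sqrt{|S|}}\Big\},$$

and let $G=\mathbf 1_{\mathcal V}\,\chi$. Adding an element to a nonempty $S$ raises $\chi$ by at most $1/(2\sqrt{|S|})$. By (6), (7) and (a),

$$\mathbb E[G(S)(\hat X-\bar X)]=\frac1N\sum_{i\in X}\mathbb E[G(S\cup\{i\})-G(S)]\le(\epsilon+\sqrt\epsilon)\Pr(\mathcal V).$$

Finally, $D^+\le\chi D+\sqrt{|S|}/2$. Dividing by $|S|$ and using (a) once more proves (c). ∎

### C. The Flow of the Shuffle Plan

The extra demands in the next lemma are needed only in Section IV.

**Lemma 3.** *Let $\alpha=s\beta$ with $s$ an integer and $r\le s\le n-1$. Fix a history and a collector contacting the set $K$ of positions. The shuffle plan has a flow that delivers $C$ to the collector.*

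*The flow can simultaneously meet extra demands at vertices $(x^{out},b)$, where $|b|\ge2$ and $x$ is a past or current node at a position $j\in b\setminus K$. The only condition is that, for each pair $(j,b)$, these demands sum to at most $\delta^2N\beta p_{|b|}/16$.*

*Proof.* The plan is symmetric, so number the positions such that $K=[k]$, in the order of their last repairs. Let $x_u$ be the contacted node at position $u$. Put

$$J=\{n-s+1,\dots,n\},\qquad J_u=\{j\in J:j>u\}.$$

Then $|J_u|=\min\{s,n-u\}$, and $J$ contains every position outside $K$.

*Step 1: the last hop.* Place a demand of $|b\cap J_u|\,\beta q_{|b|}$ at $(x_u^{in},b)$ for each $u\in K$ and each $b\ni u$ with $|b|\ge2$. Suppose these demands are met without using the storage edges of the contacted nodes.

For each $j\in b\cap J_u$, pass $\beta p_{|b|}$ through the storage edge of $x_u$ with label $b$, and pass $\beta p_{|b|-1}$ through the one with label $b\setminus\{j\}$. The storage edge with label $b_0\ni u$ then carries $|J_u|\beta p_{|b_0|}\le\alpha p_{|b_0|}$. The collector receives $\sum_u|J_u|\beta=C$.

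It remains to meet all demands in the graph from which the output vertices of $x_1,\dots,x_k$ are deleted. By the max-flow min-cut theorem, it suffices to show that every vertex set $U$ not containing the source has nonnegative *surplus*. The surplus is the capacity entering $U$ minus the demand inside $U$. We may assume that no infinite edge enters $U$.

Call a position $j\in b$ *marked in $b$* if $(x^{out},b)\in U$ for some node $x$ at position $j$. Because of the infinite edges, a position marked in $b$ is marked in every superset of $b$.

*Step 2: the surplus of one label.* Fix $b$ with $t=|b|\ge2$, and leave out the extra demands for now. In units of $\beta q_t$, its links have capacity $1$ and its storage edges have capacity $\sigma=s(t-1)/N$. Put

$$v=|b\setminus K|,\qquad f=|b\cap J|\ge v,\qquad \phi(y)=\min\{y,f\}.$$

Write $b\cap K=\{u_1<\dots<u_{t-v}\}$. The demand of $x_{u_a}$ is $\phi(t-a)$.

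Say that a position of $b$ *retires* on the arrival of its first node $x$ for which $(x^{out},b)$ is in $U$ or has been deleted. Initial nodes arrive in an arbitrary order. Let $z\le v$ be the number of positions that never retire. For a retiring position $j$, let $z_j$ be the number that retire later or never. The numbers $z_j$ are $t-1,t-2,\dots,z$, each occurring once. We count two disjoint kinds of contributions to the surplus.

- Let $j$ be marked, and let $x$ be the node at which it retires. If $(x^{in},b)\notin U$, the storage edge of $x$ enters $U$. Otherwise $x$ is a newcomer, and $z_j$ of its links enter $U$. The contribution is at least
$$\min\{\sigma,z_j\}\ge\phi(z_j)-(f-\sigma)^+ .$$

- Let $y_a$ be the number of positions not yet retired just after $x_{u_a}$ arrives. Then $z\le y_a\le t-a$, and $y_a=z_{u_a}$ if $u_a$ is unmarked. The input vertex of $x_{u_a}$ contributes at least $y_a-\phi(t-a)$ if it is in $U$, and $0$ otherwise. In both cases the contribution is at least $\phi(y_a)-\phi(t-a)$.

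Let $w$ be the number of marked positions. Exactly $v-z$ of them are outside $K$. Since $\phi(y)=y$ for $y\le v$, the contributions sum to at least

$$\sum_{y=z}^{t-1}\phi(y)+(w-v+z)z-\sum_{y=v}^{t-1}\phi(y)-w(f-\sigma)^+=wz+\binom{v-z}2-w(f-\sigma)^+.$$

Now $w\le t$ and $\binom v2-\binom{v-z}2\le zt$. The surplus of label $b$ is therefore at least

$$w\left[\frac1t\binom v2-(f-\sigma)^+\right].\tag{8}$$

*Step 3: summing over labels.* Singleton labels carry no demand. An extra demand lies in $U$ only if its position is marked. Let $\mathcal V_j$ be the family of nonempty $S\subseteq[n]\setminus\{j\}$ such that $j$ is marked in $S\cup\{j\}$. By (4) and (8), the total surplus is at least

$$N\beta\sum_{j=1}^n\mathbb E\left[\mathbf 1_{\mathcal V_j}(S_j)\left(\frac{v(v-1)}{2t(t-1)}-\frac{(f-\sigma)^+}{t-1}-\frac{\delta^2}{16}\right)\right],\tag{9}$$

where $t,v,f,\sigma$ are evaluated at $b=S_j\cup\{j\}$.

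Each $\mathcal V_j$ is closed under supersets. Fix $j$ with $\mathcal V_j\neq\emptyset$, and condition on $S\in\mathcal V_j$. Note that $|S|=t-1$, and that $\mathbb E[1/|S|]\le2\sqrt\epsilon$ by Lemma 2(a).

For the first term, take $X=[n]\setminus(K\cup\{j\})$. Since $N\le(1+\epsilon)n$ and $1/N\le\epsilon$, we have $\bar X\ge(r-1)/N\ge\delta-2\epsilon$. Also

$$\frac{v(v-1)}{t(t-1)}\ge\Big(\frac{(v-1)^+}{t-1}\Big)^2\ge\Big(\big(\hat X-1/|S|\big)^+\Big)^2 .$$

By Jensen's inequality and Lemma 2(b), the first term has mean at least

$$\tfrac12(\delta-2\epsilon-2\sqrt\epsilon)^2\ge\tfrac12(0.848\,\delta)^2\ge0.359\,\delta^2.$$

For the second term, take $X=J\setminus\{j\}$. Then $f\le|S\cap X|+1$ and $\sigma/(t-1)\ge\bar X$. The term is therefore at most $(\hat X-\bar X)^++1/|S|$. By Lemma 2(c), its mean is at most $\epsilon+4\sqrt\epsilon\le0.29\,\delta^2$.

Since $0.359-0.29>1/16$, every summand of (9) is nonnegative. ∎

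### D. Proof of Theorem 1

In both plans below, a symbol is stored, sent or received only at positions in its label. Lemma 1 thus gives secrecy against the persistent $l$-eavesdropper once $\mu\ge\max_{|T|=l}e(T)$. If this exposure exceeds the flow, the claimed bound is trivial.

*First bound.* If $\lambda=0$, then $C\le n\alpha\le201\delta^{-4}\alpha$ and there is nothing to prove. Otherwise, lower $\beta$ to $\alpha/r$ if it is larger. This leaves $C$ unchanged and gives $r\beta\le\alpha\le\gamma$.

The capacities of the shuffle plan are linear in $(\alpha,\beta)$, and $C$ is affine in $\alpha$ between consecutive multiples of $\beta$. Convex combinations of the flows of Lemma 3 therefore deliver $C$ throughout this range. Lemma 1 and (5) give $C_s^{(l)}\ge C-201\delta^{-4}l\alpha$.

*Second bound.* The case $l=n$ is trivial, so let $l<n$ and $t=\lceil\sqrt{n/l}\,\rceil\ge2$. Divide the storage of position $i$ equally among the $t$-sets containing $i$. Divide each link equally among the $t$-sets containing both its ends. Then $e(T)\le lt\alpha$ when $|T|=l$.

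Let $g(y)=\min\{\alpha,\gamma y\}$, and number the positions so that $K=[k]$. For a uniform $t$-set containing $u$, let $Z_u$ be the fraction of its other members that exceed $u$. Applying (1) to each label separately gives a flow of at least $\sum_{u\le k}\mathbb E\,g(Z_u)$, whereas $C=\sum_{u\le k}g(\mathbb EZ_u)$. Since $g$ is concave, the shortfall is at most

$$\sum_{u=1}^n\big[g(\mathbb EZ_u)-\mathbb E\,g(Z_u)\big]=n(\bar g_n-\bar g_t),\qquad \bar g_a:=\frac1a\sum_{i=0}^{a-1}g\Big(\frac i{a-1}\Big).$$

As $g$ is monotone with values in $[0,\alpha]$, the Riemann sum $\bar g_a$ is within $\alpha/a$ of $\int_0^1g$. Lemma 1 now gives a loss of at most $(1+n/t+lt)\alpha\le4\sqrt{ln}\,\alpha$. ∎

## IV. Node-Restricted Eavesdropper Model

### A. Lower Bound on Secrecy Capacity

Theorem 1 charges for all $n_I$ nodes behind a tapped switch. When nodes are small, (3) predicts a much smaller loss, since most repair traffic can stay inside the cluster. The next theorem covers this case as well.

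**Theorem 2.** (Node-restricted eavesdropper: secrecy loss at every storage size) *For every clustered system $\mathcal D(n,k)$, all $\alpha,\beta$ and $1\le L_c\le L$,*

$$C-C_s^U\ \le\ C-C_s\ \le\ 2^{14}\,\delta^{-6}\,(C-C_s^U).$$

*Proof.* The first inequality is the bound of [2]. For the second, call a plan *admissible* if every label used on a cross-cluster link meets both clusters. For such a plan, Lemma 1 gives secrecy with $T$ equal to the union of the tapped clusters.

**Case 1)** $n_IL_c\ge k$.

Use only the empty label and only links inside clusters, as in [16]. The exposure is zero. A collector contacting $k_A$ nodes in each cluster $A$ receives at least $\sum_A\Lambda(k_A)$, by (1). Since $\Lambda$ is concave and $\Lambda(0)=0$, this sum is smallest when the clusters are filled one at a time. Hence $C_s=C_s^U$.

In the remaining cases $n_IL_c<k$. Thus $L\ge2$, $n-n_IL_c\ge n_I$, and

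$$C-C_s^U=\sum_{i=1}^{n_IL_c}\min\{\alpha,(n-i)\beta\}-L_c\Lambda(n_I).\tag{10}$$

**Case 2)** $n_IL_c<k$ and $\alpha>n_I\beta$.

Each term of the sum in (10) is at least $n_I\beta$, while $\Lambda(n_I)\le n_I^2\beta/2$. So (10) is at least half of that sum, and by (2) it is at least $n_IL_c\alpha/4$. Theorem 1 gives $C-C_s\le804\,\delta^{-4}(C-C_s^U)$.

**Case 3)** $n_IL_c<k$ and $\alpha\le n_I\beta$.

Put

$$\Delta=\sum_{i=0}^{n_I-1}(\alpha-i\beta)^+,\qquad \alpha_0=\frac{64\Delta}{\delta^2n_I}.$$

Then (10) equals $L_c\Delta$. It suffices to prove

$$C-C_s\le201\,\delta^{-4}n_IL_c\alpha_0=12864\,\delta^{-6}L_c\Delta.\tag{11}$$

If $\alpha_0\ge\alpha$, this follows from Theorem 1. If $\lambda=0$, the plan of Case 1 stores at least $k\alpha-L\Delta$, and $L\le n\le201\delta^{-4}$. So assume $\alpha_0<\alpha$ and $\lambda\ge1$.

Since $\Delta\ge\alpha$, we have $n_I\ge2$. We also have $\alpha\le r\beta/4$. Otherwise $\alpha>\delta n_I\beta/2$, so every term of $\Delta$ with $i\le\delta n_I/4$ is at least $\alpha/2$. This would give $\Delta\ge\delta n_I\alpha/8$ and hence $\alpha_0>\alpha$. In particular, $C=k\alpha$.

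Use the sum of the following three plans.

1. *Global part.* This is the shuffle plan with storage $\alpha_0$ and link capacity $\beta_0=\alpha_0/r\le\beta/4$.
2. *Local part.* The empty label has storage $\alpha-\alpha_0$, and capacity $\beta/2$ on each link inside a cluster.
3. *Feed links.* Each link from $j$ to a position in cluster $A$ has a further capacity $\beta/4$. It is divided among labels according to the distribution of $S_j\cup\{i',j\}$, where $i'$ is uniform in $A\setminus\{j\}$.

The combined plan is admissible. Only the global part contributes to the exposure, which by (5) is at most the right side of (11). It remains to find a flow of value $k\alpha$.

By (1), the local part of cluster $A$ delivers at least

$$k_A(\alpha-\alpha_0)-\sum_{i=0}^{n_I-1}(\alpha-i\beta/2)^+\ \ge\ k_A(\alpha-\alpha_0)-2\Delta .$$

Route this flow so that each path goes to the collector as soon as it reaches an output vertex of a contacted node. Let $\rho_u\le\alpha$ be the unused capacity of the empty-label storage edge at the contacted node in position $u$. Then $\sum_{u\in A\cap K}\rho_u\le2\Delta$.

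To fill this capacity, let each of the $r$ positions $j\notin K$ send $\rho_u/r\le\beta/4$ over its feed link in the last repair of $u$. The amount is divided among labels in proportion to their feed capacities. At the newcomer it passes to the empty label.

These transmissions place extra demands on the global part. By (4), their total for a position $j\notin K$ and a label $b\ni j$ of size $t$ is at most

$$\frac{2\Delta}{r(n_I-1)}(t-1)q_t\le\frac{4\Delta}{rn_I}Np_t=\frac{\delta^2}{16}N\beta_0p_t .$$

By Lemma 3 with $s=r$, the global part meets these demands while delivering $k\alpha_0$ to the collector. The total flow is $k\alpha$, and Lemma 1 gives (11). ∎

### B. Dependence on the Code Rate

The factor in Theorem 2 cannot be made absolute. The proof uses the observation, familiar from minimum-storage codes [6], that a tapped repair reveals part of every helper.

**Theorem 3.** (Node-restricted eavesdropper: upper bound at high rate) *If $\alpha\ge2(n_I-1)\beta$, then for every integer $1\le h\le k$,*

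$$C_s\le k\alpha-\frac\alpha4\min\Big\{h,\ \frac k{h+r}\Big\}.$$

*Proof.* Consider any secure code with file size $B$. In a given repair, let $Y_j$ be the cross-cluster message sent from position $j$. It is constant if $j$ is in the newcomer's cluster. Let $\Gamma$ be the supremum of $\sum_jH(Y_j)$ over all repairs in all histories.

Suppose that the newcomer's cluster is tapped, and write $W_j$ for the contents of position $j$ after the repair. For any $k$-set $K$, secrecy and reconstruction give

$$B\le\sum_{j\in K}H(W_j\mid Y_j)\le\sum_{j\in K}\big(\alpha-H(Y_j)\big).$$

Choosing the $k$ largest entropies and taking the supremum yields

$$B\le k\alpha-\Gamma k/n.\tag{12}$$

Next, take a uniformly random permutation $\pi$ of the positions. Let $\pi_1,\dots,\pi_h$ fail in this order, and let the collector contact $\pi_1,\dots,\pi_k$. The contacted data are determined by the contents of $\pi_{h+1},\dots,\pi_k$, together with the messages that each $\pi_a$, $a\le h$, receives from $\pi_{a+1},\dots,\pi_h$ and $\pi_{k+1},\dots,\pi_n$.

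The repair of $\pi_a$ depends only on $\pi_1,\dots,\pi_a$. Given these, any other position is one of the listed senders with probability $(h-a+r)/(n-a)\le(h+r)/n$. Messages inside the cluster contribute at most $(n_I-1)\beta\le\alpha/2$ per repair. Averaging over $\pi$ gives

$$B\le(k-h)\alpha+h\Big(\frac\alpha2+\frac{\Gamma(h+r)}n\Big).\tag{13}$$

Use (13) if $\Gamma\le n\alpha/(4(h+r))$, and (12) otherwise. ∎

### C. Discussions on the Node-Restricted Eavesdropper

*Asymptotic tightness.* Theorem 1 and (2) give, at every storage size,

$$\frac{C_s}{C_s^U}\ \ge\ \frac{C_s}{C}\ \ge\ 1-\frac nk\min\Big\{402\,\delta^{-4}\frac{L_c}L,\ 8\sqrt{\frac{L_c}L}\Big\}.$$

Thus (3) is asymptotically tight whenever $k=\Omega(n)$ and $L_c=o(L)$, uniformly in $\alpha/\gamma$ and $n_I$.

*High rates.* Fix $n_I$, take $L_c=1$, $\alpha=2n_I\beta$ and $h=\lceil\sqrt n\,\rceil$, and let $n\to\infty$. Here $C-C_s^U\le n_I\alpha$. For fixed $\delta$ we have $C=k\alpha$, and Theorem 3 gives

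$$\frac{C-C_s}{C-C_s^U}\ge\frac{1-\delta}{4n_I\delta}-o(1).$$

The best factor in Theorem 2 therefore lies between the orders $\delta^{-1}$ and $\delta^{-6}$.

For $k=n-1$ we have $C\ge(k-n_I)\alpha$, so Theorem 3 gives $C-C_s\ge(\tfrac14-o(1))\sqrt n\,\alpha$. Theorem 1 gives $C-C_s\le4\sqrt{n_In}\,\alpha$ at every storage size. The worst-case loss is thus $\Theta(\sqrt n)\,\alpha$.

*Functional repair is necessary.* Under exact repair from all $n-1$ helpers, the joint entropy $M$ of the nodes satisfies $3M\le n\alpha+\binom n2\beta$, for linear and nonlinear codes alike [10, Theorem 1]. Take $\alpha=\gamma/2$ and $k=0.85n$, the rate plotted in [2]. Every exact-repair code then stores at most $\frac23n\alpha$, even without secrecy. By Theorem 1,

$$C_s=(0.7275-o(1))\,n\alpha\qquad\text{when }L_c=o(L).$$

With one tapped switch, exact repair loses $\Omega(L)$ clusters' worth of storage at this point, whereas the labeled code loses $O(1)$.

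## V. Cluster-Restricted Eavesdropper Model

The second eavesdropper of [2] reads the contents and downloads of $l\le k$ nodes lying in at most $L_c$ clusters. Under symmetric repair, the bound in [2] and [4] is

$$\sum_{i=l+1}^k\min\{\alpha,(n-i)\beta\}.$$

Strengthen this eavesdropper so that she also reads every later node in the same $l$ positions. The upper bound remains valid, and Theorem 1 still applies. For $\alpha\le\gamma$, inequality (2) shows that the predicted loss is at least $l\alpha/2$.

**Corollary 1.** *Under symmetric repair, the secrecy loss against a persistent cluster-restricted eavesdropper is at most $402\,\delta^{-4}$ times the loss predicted by the cut-set bound, for all $\alpha$, $\beta$, $l$ and $L_c$.*

At a fixed rate below one, watching $l$ positions forever thus causes a loss of the same order as reading $l$ nodes once.

## VI. Conclusion

We have shown that, under symmetric functional repair and at any fixed code rate below one, the cut-set bound of [2] gives the secrecy loss of a clustered DSS within a constant factor at every storage size. The factor must grow as the rate approaches one, and the result fails for exact repair.

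The exact secrecy capacity for $\alpha<\gamma$ is not determined here in general, nor is the best dependence on $\delta$. Our codes use exponentially many labels and a large field, and practical versions remain to be found. Extending the construction to unequal intra-cluster and cross-cluster bandwidths is also left open.
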